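\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\allowdisplaybreaks
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fro}{\mathrm{F}}

\begin{document}

\title{Matvec lower bounds for entropically regularized\\
semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many matrix-vector products with the cost matrix are needed
to solve an $n\times n$ semidefinite program (SDP) with diagonal
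constraint, regularized by the von Neumann entropy at inverse
temperature $\beta$. Suppose that the cost matrix has spectral norm at
most one and that the dual optimizer has entries in $[-1,1]$. We prove
that the optimal number of products for reaching accuracy $\ve n$ in
the dual objective is
$\Theta\big(\ve^{-1}\sqrt{\beta\min\{\beta,\log n\}}\big)$, provided
that $\ve\le1/(\beta^{2}\log\beta)$ and that $\beta$ and $\log n$ both
exceed a large constant multiple of $\log(\beta/\ve)$. The lower bound
applies to all adaptive randomized algorithms, and a stochastic
gradient method built on Lindsey's square root trace estimator attains
it. In this range, the best bound that does not depend on the dimension
is therefore of order $\beta/\ve$.
\end{abstract}

\section{Introduction\label{sec:intro}}

This paper concerns the regularized semidefinite program (SDP)
\begin{align*}
\underset{X\succ0}{\text{minimize}}\quad & \Tr[CX]+\beta^{-1}\Tr[X\log X-X]\\
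\text{subject to}\quad & \diag(X)=\one,
\end{align*}
where $C\in\R^{n\times n}$ is symmetric. Without the entropy term, this
is the Goemans-Williamson relaxation of Max-Cut. The dual problem is
the unconstrained maximization of
\[
g(\blam):=\one\cdot\blam-\beta^{-1}\Tr[X(\blam)],\qquad
X(\blam):=e^{-\beta(C-\diag(\blam))},
\]
and the maximizer $\blam^{\star}$ encodes the primal solution
$X^{\star}=X(\blam^{\star})$.

Lindsey \cite{Lindsey} proposed to solve the dual using only
matrix-vector products (matvecs) with $C$. His method estimates
$\diag[X(\blam)]$ from the squared entries of $X(\blam)^{1/2}z$ for
Gaussian probe vectors $z$. His experiments indicate that, for fixed
$\beta$, the number of matvecs need not grow with $n$.

The cost of such a method is a product of two factors: the number of
probes, and the degree of the polynomial that stands in for the matrix
exponential. It is not clear that a solver has to pay for the product.
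It could share Krylov vectors among probes and iterations, or avoid
exponentials altogether, since all that it must return is one vector
$\blam$. We show that the product is nonetheless necessary.

Call $C$ \emph{admissible} if $\|C\|\le1$ and
$\|\blam^{\star}\|_{\infty}\le1$. Every matrix whose absolute row sums
are at most one is admissible (Section \ref{sec:box}), so this covers
the adjacency matrix of any graph, divided by the maximum degree. An
algorithm knows $n,\beta,\ve$ and learns about $C$ by querying
$v\mapsto Cv$. It may be adaptive and randomized, and all other
computation is exact and free. Let $Q(n,\beta,\ve)$ be the least number
of queries with which an algorithm can, for every admissible $C$,
return $\blam\in\R^{n}$ such that
\begin{equation}
g(\blam^{\star})-g(\blam)\le\ve n\label{eq:goal}
\end{equation}
with probability at least $2/3$. We put
\[
L:=\min\{\beta,\log n\},
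\]
and we write $\lesssim$ and $\asymp$ for relations that hold up to
absolute constants.

\begin{thm}\label{thm:main}
There are absolute constants $c_{0},c_{1}>0$ with the following
property. Let $\beta\ge1$ and $\ve\in(0,1/2]$, and suppose that
$L\ge c_{1}\log(\beta/\ve)$.
\begin{enumerate}
\item If $\ve\le c_{0}(L/\beta)^{2}$, then
$Q(n,\beta,\ve)\gtrsim\sqrt{\beta L}/\ve$.
\item $Q(n,\beta,\ve)\lesssim\sqrt{\beta L}\,(\ve^{-1}+\beta^{2}\log\beta)$.
\end{enumerate}
In particular, $Q(n,\beta,\ve)\asymp\sqrt{\beta L}/\ve$ if
$\ve\le1/(\beta^{2}\log\beta)$.
\end{thm}

The hypothesis on $L$ says that $n$ is at least polynomial in
$\beta/\ve$ and that $\ve$ is not exponentially small in $\beta$. For
$c_{1}$ large it forces $\beta\ge20$ and $c_{0}L^{2}\ge1$, which is why
the last assertion follows from the first two.

For $n\ge e^{\beta}$, the lower bound reads $\Omega(\beta/\ve)$ and
holds for all $\ve\in[\beta e^{-\beta/c_{1}},c_{0}]$. Thus the linear
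cost in $\beta$ reported in \cite{Lindsey} is unavoidable for a
guarantee that is uniform in $n$. The square root dependence familiar
from Chebyshev approximation is available only at the price of a factor
$\sqrt{\log n}$. Our hard instances are dense, so the theorem does not
restrict algorithms that read the entries of a sparse graph.

Earlier work on this problem gives upper bounds. Cai and Lindsey
\cite{CaiLindsey} prove dimension-independent iteration counts for a
non-Euclidean dual ascent, using $\tilde{O}(\delta^{-2})$ probes per
iteration for gradient error $\delta$. Closely related exponentials and
sketches underlie the solvers of Arora and Kale \cite{AroraKale} and
Lee and Padmanabhan \cite{LeePad} for the unregularized problem. We are
not aware of an earlier matvec lower bound for the regularized dual.

Each of the two factors has a known counterpart in numerical linear
algebra. Amsel et al.\ \cite{Amsel} show that the Monte Carlo rate is
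optimal for estimating the diagonal of the queried matrix itself. Lower
bounds of the order of a polynomial degree are known for linear systems
and spectral sums \cite{BHSW,Chewi,DEM}. These results do not multiply.

The closest work is that of Simchowitz, El Alaoui, and Recht
\cite{SER}, who prove that finding $r$ extremal eigenvectors takes
$\Omega(r\log n/\sqrt{\mathrm{gap}})$ matvecs. From them we take the
spiked Wigner model near its phase transition, and the idea of
controlling the overlap between the queries and the spike by a
determinant. In their problem the algorithm must exhibit the
eigenvectors, whereas a dual solver need not exhibit any.

To bridge this difference, we hide a sign vector in the row variances
of the spike. We show that the dual optimizer has to compensate for
these variances, so that any accurate dual point reveals most of the
signs. We then show that the information about the signs is
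\emph{quadratic} in the overlap, and that the overlap in any one
direction saturates at a small value. Both facts are needed for the
sharp power of $\beta$.

The paper is organized as follows. Section \ref{sec:dual} collects two
facts about the dual objective. Section \ref{sec:hard} constructs the
hard instances and locates their optimizers. Section \ref{sec:info}
bounds the information carried by matvecs and proves the lower bound.
Section \ref{sec:alg} gives the matching algorithm. Section
\ref{sec:app} applies the results to feasibility residuals and to trace
estimation.

\section{The regularized dual\label{sec:dual}}

Write $K(\blam):=\beta(\diag(\blam)-C)$, so that
$X(\blam)=e^{K(\blam)}$ and $\nabla g(\blam)=\one-\diag[X(\blam)]$. The
function $g$ is strictly concave, and it tends to $-\infty$ at infinity
because $\Tr[e^{K}]\ge\sum_{i}e^{K_{ii}}$. Hence $\blam^{\star}$ exists
and is characterized by $\diag(X^{\star})=\one$. Unlabeled norms are
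spectral or Euclidean.

\subsection{Size of the optimizer\label{sec:box}}

Since $X_{ii}^{\star}=1$, Jensen's inequality gives
$(\log X^{\star})_{ii}\le0\le(X^{\star}\log X^{\star})_{ii}$.
Substituting $\log X^{\star}=K(\blam^{\star})$, we obtain
\[
(CX^{\star})_{ii}\le\lambda_{i}^{\star}\le C_{ii}.
\]
All entries of $X^{\star}$ lie in $[-1,1]$, so
$|\lambda_{i}^{\star}|\le\sum_{j}|C_{ij}|$. This justifies the
sufficient condition for admissibility stated above.

\subsection{Growth away from the optimizer}

\begin{prop}\label{prop:growth}
If $\beta\ge1$ and $C$ is admissible, then for every $\blam\in\R^{n}$,
\[
g(\blam^{\star})-g(\blam)\gtrsim\sum_{i=1}^{n}
\min\left\{|\lambda_{i}-\lambda_{i}^{\star}|^{2},
|\lambda_{i}-\lambda_{i}^{\star}|\right\}.
\]
\end{prop}

\begin{rem}
Spectral bounds for the Hessian of this objective appear in
\cite{ArchakovHansen}. We need a global inequality because the output
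of an arbitrary algorithm can have very large entries.
\end{rem}

\begin{proof}
Let $\Delta=\beta\diag(\blam-\blam^{\star})$, let $(k_{j},p_{j})$ be
orthonormal eigenpairs of $K(\blam^{\star})$, and put
$T_{j}=K(\blam)-k_{j}I$. Then $T_{j}p_{j}=\Delta p_{j}$ and
$\|T_{j}-\Delta\|\le4\beta$. Moreover,
\[
\beta\left(g(\blam^{\star})-g(\blam)\right)
=\Tr[X(\blam)-X^{\star}-X^{\star}\Delta]
=\sum_{j}e^{k_{j}}\,p_{j}^{\top}(e^{T_{j}}-I-T_{j})p_{j}.
\]
Define
\[
\psi(t):=\int_{4\beta}^{\infty}\frac{t^{2}}{t^{2}+s^{2}}\,ds
\asymp\min\{t^{2}/\beta,|t|\},
\]
and note that $e^{t}-1-t\gtrsim\psi(t)$. For $s\ge4\beta$ we have
$\|(\Delta+\mathrm{i}s)^{-1}(T_{j}+\mathrm{i}s)\|\le2$, hence
\[
\|(\Delta+\mathrm{i}s)^{-1}\Delta p_{j}\|
\le2\,\|(T_{j}+\mathrm{i}s)^{-1}T_{j}p_{j}\|.
\]
Squaring and integrating in $s$ gives
$p_{j}^{\top}\psi(\Delta)p_{j}\le4\,p_{j}^{\top}\psi(T_{j})p_{j}$. The
sum above is therefore
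$\gtrsim\Tr[X^{\star}\psi(\Delta)]=\sum_{i}\psi(\Delta_{ii})$.
\end{proof}

\section{Hard instances\label{sec:hard}}

In this section and the next we assume the hypotheses of the first part
of Theorem \ref{thm:main}.

\subsection{Construction}

We fix absolute constants in the following order: a small
$\kappa_{1}\le1/100$, a large $\kappa_{2}$, a small $c_{0}$, and a
large $c_{1}$. Set
\begin{gather*}
r=\lceil ne^{-\kappa_{1}L}\rceil,\qquad\ell=\log(n/r),\qquad
h=4\sqrt{\ell/\beta},\\
\gamma=1+h,\qquad\mu_{0}=\kappa_{2}\sqrt{\ve},\qquad\theta=\mu_{0}/h.
\end{gather*}
Then $\kappa_{1}L/2\le\ell\le\kappa_{1}L$, so $e^{\ell}\le n^{1/100}$,
and $h\le4\sqrt{\kappa_{1}}$ is as small as we wish. The hypothesis
$\ve\le c_{0}(L/\beta)^{2}$ serves to ensure that $\theta\le h/100$. In
particular $\beta\mu_{0}^{2}\le\ell$.

We call a quantity \emph{negligible} if it is
$O((\beta/\ve)^{k}e^{-c\ell})$ for absolute constants $k,c>0$. Negative
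powers of $n$ are negligible, and so is $\sqrt{r/n}$. Negligible
quantities remain so when multiplied by powers of $\beta$, $h^{-1}$, or
$\mu_{0}^{-1}$. By enlarging $c_{1}$, each negligible quantity below
can be made smaller than any prescribed power of $\ve/\beta$. An event
holds \emph{with high probability} if its complement has negligible
probability.

Draw $\sigma$ uniformly from $\{\pm1\}^{n}$, and put
$\Sigma=\diag(\sigma)$, $d_{i}=1+\theta\sigma_{i}$, and
$D=I+\theta\Sigma$. Given $\sigma$, let $U\in\R^{n\times r}$ have
independent rows $U_{i}\sim\mathcal{N}(0,d_{i}I_{r}/n)$. Let $W$ be an
independent matrix from the Gaussian orthogonal ensemble (GOE), with
variance $1/n$ off the diagonal and $2/n$ on it. The instance is
\begin{equation}
C=-A/4,\qquad A=W+\gamma UU^{\top}.\label{eq:instance}
\end{equation}

We use two standard estimates. First, $\|W\|\le2+s$ except with
probability $2e^{-ns^{2}/4}$ \cite{DavidsonSzarek}. Second, for fixed
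$\sigma$ and a fixed symmetric $M$, the Hanson-Wright inequality and a
net argument \cite{Vershynin} give
\begin{equation}
\left\|U^{\top}MU-n^{-1}\Tr[DM]\,I_{r}\right\|\lesssim\|M\|\sqrt{r/n},
\label{eq:HW}
\end{equation}
both in expectation and with probability at least $1-e^{-r}$. In
particular, $\|U\|\le2$ and $\|C\|\le1$ with high probability. Also,
$\|U\|$ has bounded moments of each fixed order.

For the rest of this section we condition on a $\sigma$ whose mean
$\bar{\sigma}$ satisfies $|\bar{\sigma}|\le n^{-1/3}$, which is the
case with high probability.

\subsection{Outlying eigenvalues}

The next proposition says that the top of the spectrum of $A$ can be
lowered by a potential that opposes $\sigma$. Put
$x_{\star}=\gamma+\gamma^{-1}-\mu_{0}^{2}$.

\begin{prop}\label{prop:outliers}
With high probability, the following holds for all $|\mu|\le2\mu_{0}$.
The $r$ largest eigenvalues of $A+\mu\Sigma$ are within
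$\mu_{0}^{2}/100$ of $x_{\star}+(\mu+\mu_{0})^{2}$, and the others are
at most $x_{\star}-h^{2}/2$.
\end{prop}

\begin{rem}
The proof is a quantitative form of the usual resolvent calculations
for the deformed semicircle law \cite{Pastur} and for outliers
\cite{BGN}.
\end{rem}

\begin{proof}
With high probability $\|W\|\le2+h^{2}/8$. Since $|\mu|\le h^{2}/50$,
we then have $W+\mu\Sigma\preceq(2+h^{2}/4)I$. As
$2+h^{2}/4\le x_{\star}-h^{2}/2$, interlacing proves the second claim.

Eigenvalues are $1$-Lipschitz in $\mu$. By a union bound over a grid of
spacing $\mu_{0}^{2}/1000$, it suffices to prove the first claim for a
fixed $\mu$, with tolerance $\mu_{0}^{2}/200$. Define
\[
Z(w)=w+\frac{w}{w^{2}-\mu^{2}},\qquad
m(w)=\gamma\,\frac{w+\theta\mu}{w^{2}-\mu^{2}},\qquad
R(\zeta)=(\zeta-W-\mu\Sigma)^{-1}.
\]
Fix a real $w$ with $|w-\gamma|\le h/10$ and put $x=Z(w)$. Then
$x\ge2+3h^{2}/4$, so $0\prec R(x)\preceq2h^{-2}I$ on the event above.
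We claim that with high probability
\begin{equation}
\|\gamma U^{\top}R(x)U-m(w)I_{r}\|\quad\text{is negligible.}
\label{eq:iso}
\end{equation}

Let $y=n^{-1/6}$, $\zeta=x+\mathrm{i}y$, $R=R(\zeta)$, and
$\hat{w}=\zeta-n^{-1}\E\Tr[R]$. Note that $\operatorname{Im}\hat{w}\ge y$.
Gaussian integration by parts gives
$\E[WR]=n^{-1}\E[\Tr[R]\,R+R^{2}]$. By the Gaussian Poincar\'e
inequality, $n^{-1}\Tr[R]$ and $n^{-1}\Tr[DR]$ have variance
$O(n^{-2}y^{-4})$. It follows that
$(\hat{w}-\mu\Sigma)\E R=I+O(n^{-1}y^{-3})$, and hence
\begin{equation}
\E R=(\hat{w}-\mu\Sigma)^{-1}+O(y^{2}),\qquad
\zeta=\hat{w}+\frac{1}{n}\sum_{i}\frac{1}{\hat{w}-\mu\sigma_{i}}+O(y^{2}).
\label{eq:dyson}
\end{equation}
The imaginary part of the second equation shows that
$n^{-1}\sum_{i}|\hat{w}-\mu\sigma_{i}|^{-2}<1$. Thus
$|\hat{w}|\ge1-|\mu|$, and the same equation now shows that
$Z(\hat{w})-Z(w)$ is negligible. But
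\[
Z(\hat{w})-Z(w)=(\hat{w}-w)\left(1-\frac{1}{2}\sum_{\pm}
\frac{1}{(\hat{w}\pm\mu)(w\pm\mu)}\right),
\]
and both denominators have modulus at least $1+h/2$. So $\hat{w}-w$ is
negligible. By (\ref{eq:dyson}) and the variance bound,
$\gamma n^{-1}\Tr[DR]-m(w)$ is negligible with high probability. Since
$\|R-R(x)\|\le4yh^{-4}$, the claim (\ref{eq:iso}) follows from
(\ref{eq:HW}), applied conditionally on $W$.

The number of eigenvalues of $A+\mu\Sigma$ above $x$ equals the number
of eigenvalues of $\gamma U^{\top}R(x)U$ above $1$. Let $\omega$ be the
solution of $m(\omega)=1$ near $\gamma$, so that
\[
\omega(\omega-\gamma)=\gamma\theta\mu+\mu^{2},\qquad
\omega=\gamma+\theta\mu+O(\mu_{0}^{2}).
\]
On the range of $w$ considered, $m'\le-1/2$. Apply (\ref{eq:iso}) at
two points on either side of $\omega$, at a negligible distance that
exceeds twice the error bound in (\ref{eq:iso}). We find that the $r$
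largest eigenvalues are all negligibly close to $Z(\omega)$. Finally,
using $1-\gamma^{-2}=2h+O(h^{2})$ and $h\theta=\mu_{0}$,
\[
Z(\omega)=\omega+\frac{1}{\omega}+\frac{\mu^{2}}{\omega(\omega^{2}-\mu^{2})}
=\gamma+\frac{1}{\gamma}+2\mu_{0}\mu+\mu^{2}+O(h\mu_{0}^{2}).
\]
This proves the first claim when $\kappa_{1}$ is small enough.
\end{proof}

On the event of the proposition, the lower $n-r$ eigenvalues contribute
a negligible fraction of $\Tr[e^{\beta(A+\mu\Sigma)/4}]$, because
$\beta h^{2}/8=2\ell$ while $n/r=e^{\ell}$. Therefore the function
$f(\mu):=\frac{4}{\beta}\log\big(r^{-1}\Tr[e^{\beta(A+\mu\Sigma)/4}]\big)$
satisfies
\begin{equation}
|f(\mu)-x_{\star}-(\mu+\mu_{0})^{2}|\le\mu_{0}^{2}/50,\qquad
|\mu|\le2\mu_{0}.\label{eq:free}
\end{equation}

\subsection{The dual optimizer}

\begin{prop}\label{prop:optimizer}
With high probability, $C$ is admissible and there are $\alpha\in\R$
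and $\mu\le-\mu_{0}/2$ such that
\[
\left\|\blam^{\star}-(\alpha\one+\mu\sigma)/4\right\|_{\infty}\le n^{-1/3}.
\]
\end{prop}

\begin{proof}
We truncate the exponential, show that the optimizer of the truncated
problem is close to a two-valued vector, and then check that the
truncation is inactive.

Let $\varphi(x)=e^{x}$ for $x\le2\ell$, continued by its tangent line
for $x>2\ell$, and let $\Phi(x)=\int_{-\infty}^{x}\varphi$. For any
symmetric $C$ with $\|C\|\le1$, let $\hat{\blam}$ maximize the strictly
concave function
\[
\hat{g}(\blam)=\one\cdot\blam-\beta^{-1}\Tr[\Phi(K(\blam))]
\]
over $[-1,1]^{n}$. Put $K=K(\hat{\blam})$ and $\hat{X}=\varphi(K)$. Then
$\hat{X}_{ii}\ge1$ for all $i$. This follows from optimality if
$\hat{\lambda}_{i}<1$, and from Jensen's inequality and $K_{ii}\ge0$ if
$\hat{\lambda}_{i}=1$. Throughout the cube we have
$\|K(\blam)\|\le2\beta$ and $\|\varphi(K(\blam))\|\le3\beta e^{2\ell}$.

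For distinct $x,y\in[-2\beta,2\beta]$, convexity of $\varphi$ gives
\begin{equation}
e^{2\ell}\ge\frac{\varphi(x)-\varphi(y)}{x-y}
\ge\frac{\varphi(x)-\varphi(x-4\beta)}{4\beta}\ge\frac{\varphi(x)}{8\beta}.
\label{eq:divdiff}
\end{equation}
Use primes for the objects associated with a second matrix $C'$, and
let $J=\Tr[(\hat{X}-\hat{X}')(K-K')]$. Expanding in the eigenbases of
$K$ and $K'$ and using (\ref{eq:divdiff}), we get
\[
\|\hat{X}-\hat{X}'\|_{\Fro}^{2}\le e^{2\ell}J,\qquad
\|\hat{X}^{1/2}(K-K')\|_{\Fro}^{2}\le8\beta J.
\]
The two optimality conditions imply
$\diag(\hat{X}-\hat{X}')\cdot(\hat{\blam}-\hat{\blam}')\le0$. Hence
$J\le\beta\|\hat{X}-\hat{X}'\|_{\Fro}\|C-C'\|_{\Fro}$, and so
$J\le\beta^{2}e^{2\ell}\|C-C'\|_{\Fro}^{2}$. Since $\hat{X}_{ii}\ge1$,
\[
\|\hat{\blam}-\hat{\blam}'\|
\le\beta^{-1}\|\hat{X}^{1/2}(K-K')\|_{\Fro}+\|\hat{X}^{1/2}(C-C')\|_{\Fro}
\lesssim\sqrt{\beta}\,e^{\ell}\|C-C'\|_{\Fro}.
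\]

Now in (\ref{eq:instance}) replace $U$ by its Frobenius projection onto
$\{\|U\|\le2\}$, and then $C$ by its projection onto $\{\|C\|\le1\}$.
With high probability this changes nothing. Afterwards $\hat{\blam}$ is
a function of independent standard Gaussians with Lipschitz constant
$O(\sqrt{\beta/n}\,e^{\ell})\le n^{-2/5}$. By Gaussian concentration,
$\bar{\blam}:=\E\hat{\blam}$ satisfies
$\|\hat{\blam}-\bar{\blam}\|_{\infty}\le n^{-1/3}$ with high
probability. The law of $\hat{\blam}$ is invariant under permutations
that preserve $\sigma$, so $\bar{\blam}$ lies in the plane
$\{(\alpha\one+\mu\sigma)/4:\alpha,\mu\in\R\}$. Moreover,
\begin{equation}
n^{-1}\big(\hat{g}(\hat{\blam})-\hat{g}(\bar{\blam})\big)
\le3\beta e^{2\ell}n^{-1/3},\label{eq:nearopt}
\end{equation}
which is negligible.

To locate $\bar{\blam}$, use the coordinates $\mu$ and
$t=\beta(\alpha+f(\mu))/4-\ell$ on this plane. Then
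$\Tr[X(\blam)]=ne^{t}$, and
\[
\frac{4}{n}\,g(\blam)=\frac{4}{\beta}(\ell+t-e^{t})-f(\mu)+\mu\bar{\sigma}.
\]
Consider the region
$\mathcal{R}=\{|t|\le\ell/2,\ |\mu+\mu_{0}|\le\mu_{0}/2\}$. There
$\alpha=-2+O(h^{2})$, so $\mathcal{R}\subset[-3/4,3/4]^{n}$. By
Proposition \ref{prop:outliers} and (\ref{eq:free}), we also have
$K(\blam)\preceq1.6\,\ell I$ there, so $\hat{g}=g$ on $\mathcal{R}$.

Compare a boundary point of $\mathcal{R}$ with the center
$(t,\mu)=(0,-\mu_{0})$. Either $(\mu+\mu_{0})^{2}=\mu_{0}^{2}/4$, or
$4(e^{t}-1-t)/\beta\ge\ell/\beta\ge\mu_{0}^{2}/4$. By (\ref{eq:free}),
the value of $4\hat{g}/n$ at the boundary point is below that at the
center by at least $\mu_{0}^{2}/5$. By concavity of $\hat{g}$, the same
is true at every point of the plane outside $\mathcal{R}$. Now
(\ref{eq:nearopt}) forces $\bar{\blam}\in\mathcal{R}$.

It follows that $\hat{\blam}$ is interior to the cube and that
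$K(\hat{\blam})\prec2\ell I$. Thus
$\nabla g(\hat{\blam})=\nabla\hat{g}(\hat{\blam})=0$, which means that
$\hat{\blam}=\blam^{\star}$.
\end{proof}

\section{Information from matvecs\label{sec:info}}

Consider an algorithm that makes $Q\le\sqrt{\beta L}/\ve$ queries to
the matrix $A$ in (\ref{eq:instance}). Note that $Q\le\beta/\ve<n$, so
factors of $Q$ preserve negligibility. We may assume that the queries
$v_{1},\ldots,v_{Q}$ are orthonormal. Put $V_{t}=[v_{1}\cdots v_{t}]$
and $P_{t}=I-V_{t}V_{t}^{\top}$.

\subsection{A stronger oracle}

Let the oracle answer the query $v_{t}$ with the pair
\[
b_{t}=U^{\top}v_{t},\qquad q_{t}=\gamma Ub_{t}+\xi_{t},
\]
where the $\xi_{t}\sim\mathcal{N}(0,I_{n}/n)$ are independent. This
oracle can simulate matvecs. Indeed, given $U$ and the first $t-1$
matvecs, $P_{t-1}WP_{t-1}$ is a GOE matrix on the range of $P_{t-1}$,
by rotational invariance (cf.\ \cite{SER}). So the vectors
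\[
y_{t}=\sum_{s<t}(y_{s}\cdot v_{t})v_{s}
+\left(\gamma\|b_{t}\|^{2}+\sqrt{2/n}\,\chi_{t}\right)v_{t}+P_{t}q_{t},
\]
with independent $\chi_{t}\sim\mathcal{N}(0,1)$, have the same joint
law with $(\sigma,U)$ as the responses $Av_{t}$.

From now on we use this oracle and fix the internal randomness of the
algorithm, including the $\chi_{t}$. Let $\mathcal{F}_{t}$ be the
record of the first $t$ answers, and let $\mathsf{P}_{\sigma}$ be the
law of $\mathcal{F}_{Q}$ given $\sigma$. In the calculations that
follow, $\sigma\in\{\pm1\}^{n}$ is arbitrary but fixed. Define
\[
S_{t}=\sum_{s\le t}b_{s}b_{s}^{\top}=U^{\top}V_{t}V_{t}^{\top}U,\qquad
M_{t}=\E[U\mid\mathcal{F}_{t}].
\]

Each observation is a linear measurement of $U$, exact or with Gaussian
noise, whose coefficients are determined by earlier observations. Hence
$U$ is Gaussian given $\mathcal{F}_{t}$. The prior and the likelihood
factors of $q_{1},\ldots,q_{t}$ combine to give covariance $\Gamma/n$,
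where $\Gamma$ is block diagonal over the rows of $U$ with blocks
\[
\Gamma_{i}=(d_{i}^{-1}I+\gamma^{2}S_{t})^{-1}.
\]
The exact measurements, whose matrix is $H=V_{t}^{\top}\otimes I_{r}$,
replace $\Gamma$ by
$\Gamma-\Gamma H^{\top}(H\Gamma H^{\top})^{-1}H\Gamma$. Let $B_{i}$ be
the $i$-th diagonal block of the subtracted term. Since $HH^{\top}=I$
and $(2+2\|S_{t}\|)^{-1}I\preceq\Gamma\preceq2I$, we have
$\|B_{i}\|\le8(1+\|S_{t}\|)\|V_{t}^{\top}e_{i}\|^{2}$. Thus
\begin{equation}
n\operatorname{Cov}(U_{i}\mid\mathcal{F}_{t})=\Gamma_{i}-B_{i},\qquad
B_{i}\succeq0,\qquad\sum_{i}\|B_{i}\|\le8Q(1+\|U\|^{2}).\label{eq:cov}
\end{equation}

\subsection{Overlap with the spike}

\begin{prop}\label{prop:overlap}
For every $\sigma$, with high probability,
\[
\|M_{Q}\|^{2}\le4h,\qquad\Tr[S_{Q}]\lesssim h^{2}Q/\ell.
\]
\end{prop}

\begin{rem}
Informally, the squared overlap in any direction of the spike never
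exceeds $O(h)$, and each direction brought to this level costs
$\Omega(\ell/h)=\Omega(\sqrt{\beta L})$ queries.
\end{rem}

\begin{proof}
We have
\[
M_{t}^{\top}M_{t}=\E[U^{\top}U\mid\mathcal{F}_{t}]
-\sum_{i}\operatorname{Cov}(U_{i}\mid\mathcal{F}_{t}).
\]
By (\ref{eq:HW}) and (\ref{eq:cov}), this differs from
$n^{-1}\sum_{i}(d_{i}I-\Gamma_{i})$ by a matrix of expected norm
$O(\sqrt{r/n}+Q/n)$. Since $d_{i}\gamma^{2}\ge1$ and
$d_{i}^{2}\gamma^{2}\le1+3h$,
\[
d_{i}I-\Gamma_{i}=d_{i}^{2}\gamma^{2}S_{t}(I+d_{i}\gamma^{2}S_{t})^{-1}
\preceq(1+3h)S_{t}(I+S_{t})^{-1}.
\]
Next, $V_{t+1}$ is determined by $\mathcal{F}_{t}$. Only the last row
of $V_{t+1}^{\top}(U-M_{t})$ is nonzero, and its mean squared norm is
at most $2r/n$. Hence $S_{t+1}$ differs from
$M_{t}^{\top}V_{t+1}V_{t+1}^{\top}M_{t}\preceq M_{t}^{\top}M_{t}$ by a
matrix of expected norm $O(\sqrt{r/n})$.

Put $\tau=e^{-\ell/4}$, and recall that $\sqrt{r/n}=e^{-\ell/2}$. By
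Markov's inequality and a union bound, with high probability both
$M_{t}^{\top}M_{t}$ (for $t\le Q$) and $S_{t+1}$ (for $t<Q$) are
bounded above by
\begin{equation}
(1+3h)S_{t}(I+S_{t})^{-1}+h\tau I.\label{eq:recursion}
\end{equation}
Since $\tau\le h$, this matrix has norm at most $4h$ whenever
$\|S_{t}\|\le4h$. By induction from $S_{0}=0$, we get $\|S_{t}\|\le4h$
and $\|M_{t}\|^{2}\le4h$ for all $t$.

The bound (\ref{eq:recursion}) also gives
$S_{t+1}+\tau I\preceq(1+3h)(S_{t}+\tau I)$. As $S_{t+1}-S_{t}$ has
rank one, the determinant of $S_{t}+\tau I$ grows by a factor of at
most $1+3h$ per step. Therefore
\[
3hQ\ge\log\det(I+S_{Q}/\tau)\ge\frac{\log(1+4h/\tau)}{4h}\Tr[S_{Q}]
\gtrsim\frac{\ell}{h}\Tr[S_{Q}],
\]
where the middle step uses the concavity of $s\mapsto\log(1+s/\tau)$ on
$[0,4h]$.
\end{proof}

\subsection{Flipping one sign}

Let $\sigma^{i}$ denote $\sigma$ with its $i$-th sign reversed.

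\begin{prop}\label{prop:KL}
For every $\sigma$, up to a negligible additive term,
\[
\frac{1}{n}\sum_{i=1}^{n}\KL(\mathsf{P}_{\sigma}\,\|\,\mathsf{P}_{\sigma^{i}})
\lesssim\frac{\theta^{2}h^{3}Q}{\ell}=\frac{4\mu_{0}^{2}Q}{\sqrt{\beta\ell}}.
\]
\end{prop}

\begin{proof}
All expectations are taken under $\sigma$. The vector
$x=\sqrt{n/d_{i}}\,U_{i}$ is standard Gaussian. Given
$\mathcal{F}_{Q}$, it has law $\mathcal{N}(m_{i},I-N_{i})$ for some
$m_{i}$ and $0\preceq N_{i}\preceq I$. Flipping $\sigma_{i}$ multiplies
its prior variance by $1-\nu$, where $|\nu|\le3\theta$. The law of the
record given $U$ does not depend on $\sigma$, so
\[
\frac{d\mathsf{P}_{\sigma^{i}}}{d\mathsf{P}_{\sigma}}
=\E\left[(1-\nu)^{-r/2}\exp\left(-\frac{\nu\|x\|^{2}}{2(1-\nu)}\right)
\,\middle|\,\mathcal{F}_{Q}\right].
\]
Evaluating this Gaussian integral, we find
\begin{align*}
-\log\frac{d\mathsf{P}_{\sigma^{i}}}{d\mathsf{P}_{\sigma}}
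 & =\frac{1}{2}\log\det(I-\nu N_{i})
 +\frac{\nu}{2}\,m_{i}^{\top}(I-\nu N_{i})^{-1}m_{i}\\
 & \le\frac{\nu}{2}\left(\|m_{i}\|^{2}-\Tr[N_{i}]\right)
 +\nu^{2}\,m_{i}^{\top}N_{i}m_{i}.
\end{align*}
The expression in parentheses has mean $\E\|x\|^{2}-r=0$.

By (\ref{eq:cov}), $N_{i}\preceq2(S_{Q}+B_{i})$. Also
$m_{i}=\sqrt{n/d_{i}}\,M_{Q,i}$, where $M_{Q,i}$ is the $i$-th row of
$M_{Q}$. The average divergence is therefore at most a constant times
\[
\theta^{2}\,\E\Big[\|M_{Q}\|^{2}\Tr[S_{Q}]
+\max_{i}\|M_{Q,i}\|^{2}\sum_{i}\|B_{i}\|\Big].
\]
Jensen's inequality gives
$\E\max_{i}\|M_{Q,i}\|^{4}\le\E\max_{i}\|U_{i}\|^{4}\lesssim(r/n)^{2}$,
as $r\ge\log n$. So the second term has negligible mean, by
(\ref{eq:cov}) and the Cauchy-Schwarz inequality. The first term is
$O(h^{3}Q/\ell)$ on the event of Proposition \ref{prop:overlap}. It
never exceeds $Q\|M_{Q}\|^{2}\|U\|^{2}$, so the complementary event
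contributes a negligible amount.
\end{proof}

\subsection{Proof of the lower bound}

\begin{prop}\label{prop:signs}
Suppose that an algorithm makes $Q$ queries to the instance
(\ref{eq:instance}) and returns a vector with the following property,
with probability at least $0.65$: after at most $n/1000$ indices are
discarded, every entry with $\sigma_{i}=1$ is smaller than every entry
with $\sigma_{i}=-1$. Then $Q\gtrsim\sqrt{\beta L}/\ve$.
\end{prop}

\begin{proof}
We may assume $Q\le\sqrt{\beta L}/\ve$. Set $\hat{\sigma}_{i}=1$ on the
$\lfloor n/2\rfloor$ smallest entries and $\hat{\sigma}_{i}=-1$ on the
rest. When the stated property holds and $|\bar{\sigma}|\le n^{-1/3}$,
this makes at most $n/100$ errors. Thus
$\hat{\sigma}_{i}=\sigma_{i}$ with probability at least $0.64$ for a
uniformly random $i$. The same holds for the simulation by the stronger
oracle, with some fixed choice of the internal randomness.

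As in Assouad's lemma \cite{Tsybakov}, pair $\sigma$ with $\sigma^{i}$.
The total variation distance between $\mathsf{P}_{\sigma}$ and
$\mathsf{P}_{\sigma^{i}}$, averaged over $\sigma$ and $i$, must be at
least $0.28$. By Pinsker's inequality, the average divergence is at
least $0.15$. Proposition \ref{prop:KL} gives
$Q\gtrsim\sqrt{\beta\ell}/\mu_{0}^{2}\gtrsim\sqrt{\beta L}/\ve$.
\end{proof}

Now run a solver on the instance (\ref{eq:instance}). With probability
at least $0.65$, the conclusion of Proposition \ref{prop:optimizer}
holds and the output satisfies (\ref{eq:goal}). By Proposition
\ref{prop:growth}, the number of indices with
$|\lambda_{i}-\lambda_{i}^{\star}|\ge\mu_{0}/10$ is then
$O(\ve n/\mu_{0}^{2})=O(n/\kappa_{2}^{2})$. The implied constant does
not depend on $\kappa_{2}$, so we can make this at most $n/1000$. The
two levels of $(\alpha\one+\mu\sigma)/4$ are at least $\mu_{0}/4$
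apart, which exceeds $2(\mu_{0}/10+n^{-1/3})$. So Proposition
\ref{prop:signs} applies to $\blam$, and the first part of Theorem
\ref{thm:main} is proved.

\section{A matching optimization algorithm\label{sec:alg}}

We now prove the second part of Theorem \ref{thm:main}. The algorithm
is stochastic gradient ascent, with the estimator of \cite{Lindsey} and
one probe per step. The difficulty is that some diagonal entries of
$X(\blam)$ may be huge, so the gradient noise is not uniformly bounded.
We handle this by capping the steps and including the objective in the
potential function.

\subsection{Matvecs\label{sec:matvecs}}

On $[0,b]$, the function $e^{-x}$ can be approximated within
$\delta\in(0,1/2]$ by a polynomial of degree
$O(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)})$
\cite[Theorem 4.1]{SachdevaVishnoi}. Hence some polynomial $p$ of
degree $O(\sqrt{\beta L})$ is within $e^{-4L}$ of $e^{x/2}$ on
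$[-3\beta,4L]$. If the spectrum of $K$ lies in this interval and
$z\sim\mathcal{N}(0,I)$, then $(p(K)z)_{i}^{2}$ is distributed as
$\tilde{x}_{i}\chi^{2}$, where $\chi\sim\mathcal{N}(0,1)$ and
\begin{equation}
|\tilde{x}_{i}-(e^{K})_{ii}|\le3e^{-2L}.\label{eq:bias}
\end{equation}

We work with $u=\beta\blam$ and start from $u=-\beta\one$. One
iteration with step size $\eta$ is as follows.
\begin{enumerate}
\item Draw $z\sim\mathcal{N}(0,I)$ and set
$\mathbf{a}\leftarrow[p(\diag(u)-\beta C)z]^{\odot2}$, where the square
is entrywise.
\item Set $\tilde{s}_{i}\leftarrow\min\{\eta(a_{i}-1),1\}$ for each $i$.
\item Replace $u$ by the projection of $u-\tilde{s}$ onto
$[-2\beta,2\beta]^{n}$.
\end{enumerate}

\subsection{One step}

Let $u^{\star}=\beta\blam^{\star}$, and define
\[
G(u)=\beta\left(g(\blam^{\star})-g(u/\beta)\right),\qquad
\Psi(u)=\tfrac{1}{2}\|u-u^{\star}\|^{2}+G(u).
\]
By Proposition \ref{prop:growth}, there is an absolute constant
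$\kappa_{3}$ such that $\Psi\le\kappa_{3}\beta G$ on
$[-2\beta,2\beta]^{n}$.

\begin{prop}\label{prop:step}
Let $C$ be admissible, $\beta\ge20$, and $e^{-L}\le\eta\le c/\beta$ for
a sufficiently small absolute constant $c$. If $u\in[-2\beta,2\beta]^{n}$
and $\diag(u)-\beta C\preceq4LI$, then the next iterate $u^{+}$
satisfies
\[
\E\Psi(u^{+})\le\Psi(u)-\eta G(u)+O(\eta^{2}n).
\]
\end{prop}

\begin{proof}
Put $x_{i}=X(u/\beta)_{ii}$, $w_{i}=u_{i}-u_{i}^{\star}$, and
$s_{i}=u_{i}-u_{i}^{+}$, so that $|w_{i}|\le3\beta$. As in
\cite{Lindsey}, the Golden-Thompson inequality gives
$\Tr[X(u^{+}/\beta)]\le\sum_{i}x_{i}e^{-s_{i}}$. Dropping the index,
each coordinate thus contributes at most
\[
\Lambda(s)=-ws+s^{2}/2+s+x(e^{-s}-1)
\]
to the change in $\Psi$. Convexity gives
$\sum_{i}w_{i}(x_{i}-1)\ge G(u)$, so it suffices to prove
\begin{equation}
\E\Lambda(s)\le-\eta w(x-1)+O(\eta^{2}).\label{eq:scalar}
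\end{equation}
Replacing $x$ by $\tilde{x}$ changes both sides by $O(\eta^{2})$, by
(\ref{eq:bias}). We may therefore assume
$\tilde{s}=\min\{\eta(x\chi^{2}-1),1\}$. Note that $s$ lies between $0$
and $\tilde{s}\in[-\eta,1]$.

Suppose first that $x>\beta$ and $w\le1-\beta$. If $s<0$, then
$\Lambda(s)\le2\eta x$. If $s\ge0$, then $e^{-s}-1\le-s/2$, so
$\Lambda(s)\le s(|w|-5)\le\eta x\chi^{2}(|w|-5)$. Hence
$\E\Lambda(s)\le\eta x(|w|-3)$, and (\ref{eq:scalar}) follows because
$|w|\le3x$.

In all other cases $\Lambda(s)\le\Lambda(\tilde{s})$. Indeed, $\Lambda$
is convex with $\Lambda'(s)=s-w+1-xe^{-s}$. If the projection acts at
$2\beta$, then $\tilde{s}<s$ and $w-s\ge\beta$, so $\Lambda'(s)\le0$.
If it acts at $-2\beta$, then $0\le s<\tilde{s}\le1$ and $s-w\ge\beta$.
This implies $w\le1-\beta$, hence $x\le\beta$, and so $\Lambda'(s)\ge0$.

It remains to bound $\E\Lambda(\tilde{s})$. We have
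\[
\Lambda(\tilde{s})\le-(w+x-1)\tilde{s}+(x+1)\tilde{s}^{2},
\]
as well as $\E\tilde{s}^{2}\le\eta^{2}(3x^{2}+1)$ and
$0\le\eta(x-1)-\E\tilde{s}\le\E(\eta x\chi^{2})^{3}=15\eta^{3}x^{3}$.
For $\eta x\le1$, these give
\[
\E\Lambda(\tilde{s})\le-\eta w(x-1)-\eta(x-1)^{2}+O(\eta^{2}(x+1)^{3}).
\]
Since $(x+1)^{3}\le27+9(x+1)(x-1)^{2}$, we obtain (\ref{eq:scalar})
whenever $\eta x\le c_{2}$, for a small absolute constant $c_{2}$.

Finally, if $\eta x>c_{2}$, then
$\tilde{s}\ge\min\{c_{2}\chi^{2},1\}-\eta$. For $c$ small, this gives
$\E e^{-\tilde{s}}\le1-c_{3}$, where $c_{3}>0$ depends only on $c_{2}$.
As $\beta\le cx/c_{2}$, decreasing $c$ if necessary yields
\[
\E\Lambda(\tilde{s})\le4\beta-c_{3}x\le-3cx\le-\eta w(x-1).\qedhere
\]
\end{proof}

\subsection{Step sizes and convergence}

Put $\eta_{j}=4\kappa_{3}\beta/j$, and choose an integer
$j_{0}\asymp\beta^{2}$ with $\eta_{j_{0}}\le c/\beta$. First run
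$\lceil j_{0}\log\beta\rceil$ iterations with step size $\eta_{j_{0}}$,
and call the result $u_{j_{0}}$. Then obtain $u_{j+1}$ from $u_{j}$
with step size $\eta_{j}$, for $j_{0}\le j<j_{0}+T$. Here
$T=\max\{j_{0},\lceil\kappa_{4}/\ve\rceil\}$ for a large constant
$\kappa_{4}$. Return the average of these $u_{j}/\beta$ with weights
proportional to $j-1$, a device from \cite{LSB}. By the hypothesis on
$L$, all step sizes exceed $e^{-L}$.

While $\Psi\le n^{3}$, we have
$\Tr[X(u/\beta)]=G(u)+n+\one\cdot(u-u^{\star})\le n^{4}$. The
eigenvalues of $\diag(u)-\beta C$ are then at most
$\min\{3\beta,4\log n\}\le4L$, so Proposition \ref{prop:step} applies.
Initially $\Psi\lesssim\beta^{2}n$, and the squared step sizes sum to
$O(\log\beta)$. By optional stopping, the probability that $\Psi$ ever
exceeds $n^{3}$ is $O(\beta^{2}/n^{2})\le1/100$.

In the following expectations, we set $\Psi$ and $G$ to zero from the
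first time this happens. A step of size $\eta_{j}$ then satisfies
\begin{equation}
\E\Psi(u^{+})\le\left(1-\frac{2}{j}\right)\E\Psi(u)
-\frac{2\kappa_{3}\beta}{j}\,\E G(u)+O\left(\frac{\beta^{2}n}{j^{2}}\right).
\label{eq:sgd}
\end{equation}
The first phase therefore ends with $\E\Psi(u_{j_{0}})\lesssim n$. For
the second phase, multiply (\ref{eq:sgd}) by $j(j-1)$ and sum to get
\[
\beta\sum_{j}(j-1)\,\E G(u_{j})\lesssim j_{0}^{2}n+\beta^{2}nT
\lesssim\beta^{2}nT.
\]
The weights sum to $\Omega(T^{2})$, so the weighted average of
$G(u_{j})/\beta$ has mean $O(n/T)$. By convexity and Markov's
inequality, the output satisfies (\ref{eq:goal}) with probability at
least $2/3$ once $\kappa_{4}$ is large. There are
$O(\ve^{-1}+\beta^{2}\log\beta)$ iterations of $O(\sqrt{\beta L})$
matvecs each. This completes the proof of Theorem \ref{thm:main}.

\section{Applications\label{sec:app}}

\subsection{Feasibility residuals}

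A solver may be asked for approximate primal feasibility instead of an
objective value. Let $C$ be admissible, and suppose that
$\blam\in[-2,2]^{n}$ satisfies
\[
\|\diag[X(\blam)]-\one\|\le\delta\sqrt{n}.
\]
Proposition \ref{prop:growth} and concavity give
\[
\|\blam-\blam^{\star}\|^{2}\lesssim g(\blam^{\star})-g(\blam)
\le\delta\sqrt{n}\,\|\blam-\blam^{\star}\|.
\]
So (\ref{eq:goal}) holds with $\ve$ a fixed constant multiple of
$\delta^{2}$. If this $\ve$ is in the range of the first part of
Theorem \ref{thm:main}, then finding such a $\blam$ takes
$\Omega(\sqrt{\beta L}/\delta^{2})$ matvecs.

\subsection{Trace estimation}

The same instances show that the square root estimator is optimal for a
single gradient evaluation, in the relative error criterion of
\cite[Proposition 1]{Lindsey}.

\begin{prop}
Suppose that $\ve=\delta^{2}$ satisfies the hypotheses of the first
part of Theorem \ref{thm:main}. Consider inputs with $\|C\|\le1$ and a
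given $\blam\in[-1,1]^{n}$ such that $n\le\Tr[X(\blam)]\le n^{2}$. Then
$\Theta(\sqrt{\beta L}/\delta^{2})$ matvecs are necessary and
sufficient to return, with probability at least $2/3$, a vector
$\mathbf{a}$ such that
\[
\|\mathbf{a}-\diag[X(\blam)]\|\le\delta\,\|\diag[X(\blam)]\|.
\]
\end{prop}

\begin{proof}
The spectrum of $K(\blam)$ lies in $[-2\beta,2L]$, and
$\|\diag[X(\blam)]\|\ge\sqrt{n}$. For the upper bound, average
$O(\delta^{-2})$ probes from Section \ref{sec:matvecs}, and apply
(\ref{eq:bias}) and Markov's inequality.

For the lower bound, take the instance (\ref{eq:instance}) and
$\blam=(\ell/\beta-x_{\star}/4)\one$. The following statements hold
with high probability. By Proposition \ref{prop:outliers} with $\mu=0$,
the $r$ largest eigenvalues of $K=K(\blam)$ lie in $[\ell,2\ell]$. So
$X=X(\blam)$ satisfies the trace condition, and $X=\varphi(K)$. The map
$C\mapsto\varphi(K)$ is $\beta e^{2\ell}$-Lipschitz in the Frobenius
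norm. The concentration and symmetry argument of Proposition
\ref{prop:optimizer} then gives numbers $|\rho_{1}|\le\rho_{0}$ such
that
\[
\|\diag(X)-\rho_{0}\one-\rho_{1}\sigma\|_{\infty}\le n^{-1/3},
\]
and $\rho_{0}\ge1/2$ because $\Tr[X]\ge n$. The function $f$ is convex,
so (\ref{eq:free}) implies
\[
\frac{\Tr[\Sigma X]}{\Tr[X]}=f'(0)\ge\frac{f(0)-f(-\mu_{0})}{\mu_{0}}
\ge0.9\,\mu_{0}.
\]
Hence $\rho_{1}\ge\mu_{0}\rho_{0}/2=\kappa_{2}\delta\rho_{0}/2$. A
successful estimate has error at most $3\delta\rho_{0}\sqrt{n}$, so at
most $O(n/\kappa_{2}^{2})$ of its entries are off by $\rho_{1}/2$ or
more. For $\kappa_{2}$ large, Proposition \ref{prop:signs} applies to
$-\mathbf{a}$.
\end{proof}

\end{document}
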